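# Solving Heated Oil Pipeline Problems with Friction Heat: Exact Convex Relaxations and a Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Friction warms the oil in a heated pipeline, and warmer oil has less friction. Yang, Huang, Dai and Li proved that a convex relaxation of the steady operating problem of a single line is exact when the friction heat is constant, and left the coupled case open. This paper settles that case for given flows and convex nonincreasing friction laws, under a mild mesh condition. The answer depends on whether the head removed by pressure regulators also returns to the oil as heat, as conservation of energy requires.

If it does, the relaxation describes exactly the feasible station operating points of any network whose pipes have regulators at both ends and no controlling summit or valley. That set is therefore convex. On a single line summits can be allowed, and after preprocessing the relaxation still gives the optimal cost. With piecewise linear friction, linear costs and continuous pump heads, these cases are solvable in polynomial time. The problem becomes NP-hard if any fixed positive fraction of the regulator heat is omitted, if valleys are allowed on a line, or if summits are allowed in a network.

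## 1. Introduction

Waxy crude oil has to be heated as well as pumped. Burning more fuel lowers its viscosity and saves electricity, but also increases the heat lost to the ground. The heated oil pipeline (HOP) problem asks for the cheapest settings of pumps and furnaces that keep pressure and temperature within their limits along the route.

Detailed HOP models are often treated by metaheuristics; see, for example, Yuan et al. (2023). Yang et al. (2019) gave a mixed integer nonlinear programming (MINLP) model of a single line and solved it globally. They relaxed the friction equations to convex inequalities and proved that, after the temperature bounds are tightened, the optimal value of the continuous problem does not change. Their proof takes the friction heat to be constant. They singled out variable friction heat as an open case and doubted that the equivalence would survive. They also raised nonconvex friction laws and nonlinear efficiencies as possible extensions.

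Related exactness results are known for isothermal water networks (Fooladivanda and Taylor 2015, Bonvin et al. 2017, Singh and Kekatos 2020), and Misra et al. (2015) convexified gas trees by allowing decompression. The idea that a valve can absorb the slack in a relaxed pressure equation belongs to this literature. Rantzer and Bernhardsson (2014) and Schmitt and Lygeros (2018) obtained exact relaxations for monotone convex or concave systems, but their monotonicity requirements exclude two-sided state bounds. For district heating networks with variable flows and temperature-independent friction, Pfetsch et al. (2026) use spatial branching.

Friction heat adds a different difficulty. Slack in a friction inequality now creates heat, which changes the friction and heat loss of all later segments and the temperature of every stream with which the oil mixes. Moving the slack to one valve no longer reproduces the relaxed solution.

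Our starting point is that a regulator also warms the oil. Let $\theta\in[0,1]$ be the fraction of throttled head that the model returns as heat. Conservation of energy gives $\theta=1$, while the extension written down by Yang et al. has $\theta=0$. The terrain also matters. Roughly, a pipe has a *summit* if its lower head limit can bind before its end, and a *valley* if its upper head limit can bind after its start (Definition 1).

This paper makes three contributions, all for steady given flows, regulators at both ends of each pipe, and the friction laws of Assumption 1.

First, for $\theta=1$ and a pipe without summits or valleys, any slack along the pipe can be reproduced exactly by splitting the throttling between its two ends. The feasible station operating points of any network of such pipes therefore form an explicit convex set. Since this concerns the feasible set itself, it applies to integer pumps and arbitrary efficiency curves.

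Second, for $\theta=1$ and no valleys, the relaxation keeps the optimal value in the presence of summits. This holds on every line after preprocessing, and on every acyclic network that satisfies a cooling condition.

Third, we prove matching hardness results, which give the classification in Table 1. In particular, the equivalence fails for $\theta=0$ even on a level line.

**Table 1.** Complexity with continuous pump heads, linear costs and piecewise linear friction.

| Terrain allowed | $\theta=1$, line | $\theta=1$, network | $\theta<1$, line or network |
|---|---|---|---|
| No summits or valleys | polynomial | polynomial | NP-hard |
| Summits only | polynomial | NP-hard | NP-hard |
| Valleys, with or without summits | NP-hard | NP-hard | NP-hard |

Section 2 sets up the model and Section 3 states the equivalence theorems. Section 4 treats algorithms and complexity, and Section 5 concludes. All proofs are in the Appendix.

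## 2. The Model with Friction Heat

### 2.1. Problem Description, Assumptions and Notation

A network is a directed graph of *stations* and *links* with given steady flows. A link consists of a regulator, a pipe and a second regulator. The pipe is divided into $m$ segments by points $r=0,\dots,m$. We omit the link index when it is clear.

All heads include the elevation and are multiplied by $g/c$, where $g$ is the acceleration of gravity and $c$ is the specific heat. Heads are thus measured in degrees. For $c=2400$ J/(kg·°C), 1000 m of head is about 4.1°C. Oil with head $h$ and temperature $T$ has *energy*
$$e=h+T.$$

The friction $F_r$ in segment $r=1,\dots,m$ satisfies
$$h_r=h_{r-1}-F_r,\qquad T_r=a_rT_{r-1}+b_r+\gamma_rF_r,\tag{1}$$
$$F_r=f_r\left(\tfrac13T_{r-1}+\tfrac23T_r\right).\tag{2}$$
For a segment with length $L_r$, cooling rate $\alpha_r$ and ground temperature $T^g_r$, the coefficients are
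$$a_r=\exp(-\alpha_rL_r),\qquad b_r=(1-a_r)T^g_r,\qquad \gamma_r=\frac{1-a_r}{\alpha_rL_r}.$$
These are the equations of Yang et al. with the variable friction heat of their Section 6, where friction is read per unit length as the dimensions require.

**Assumption 1.** For every segment, $0<a_r\le\gamma_r\le1$. The function $f_r:\mathbb R\to[0,\infty)$ is convex and nonincreasing, with Lipschitz constant less than $3a_r/\gamma_r$.

This assumption is in force unless stated otherwise. The physical coefficients satisfy its first part, since $\gamma_r$ is the mean of $\exp(-s)$ over $[0,\alpha_rL_r]$. The Lipschitz bound is a mesh condition. For the value of $c$ above and $a_r\ge1/2$, it holds if the friction in one segment changes by less than 360 m per degree. It is needed only on the operating range, outside which $f_r$ can be extended affinely to the left and by a constant to the right.

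### 2.2. The Optimization Model

At every point $r=0,\dots,m$ there are finite bounds
$$\underline h_r\le h_r\le\overline h_r,\qquad \underline T_r\le T_r\le\overline T_r.\tag{3}$$
The regulators remove heads $R^{in},R^{out}\ge0$, so that
$$(h_0,T_0)=(h^{in}-R^{in},\,T^{in}+\theta R^{in}),\qquad (h^{out},T^{out})=(h_m-R^{out},\,T_m+\theta R^{out}).\tag{4}$$

At station $v$, the entering links $\ell$ mix at a common head, with flow fractions $\omega_\ell>0$ that sum to one. Pumps then add head $w_v$ and furnaces add temperature $q_v$. For all entering links $\ell$ and leaving links $k$,
$$h^{out}_\ell=h_v,\qquad T_v=\sum_\ell\omega_\ell T^{out}_\ell,\qquad (h^{in}_k,T^{in}_k)=(h_v+w_v,\,T_v+q_v).\tag{5}$$
A *source* has no entering link, and its state $(h_v,T_v)$ is given. The controls satisfy
$$\underline w_v\le w_v\le\overline w_v,\qquad 0\le q_v\le\overline q_v.\tag{6}$$
For a continuous nondecreasing cost $C$, the continuous problem is
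$$(\mathrm{NLP}_\theta)\qquad \min\ C(w,q)\quad\text{s.t. (1)–(6)}.$$

The MINLP also has integer numbers of running pumps. Each choice of these numbers confines $w_v$ to an interval and determines a continuous nondecreasing cost.

A *line* is a network that is a directed path. On a line, the two regulators adjacent to a station enter the constraints only through their sum. One regulator per station then suffices, as in Yang et al.

## 3. The Convex Relaxation and Its Equivalence

### 3.1. A Convex Relaxation

Following Yang et al., we replace (2) by the convex constraint
$$F_r\ge f_r\left(\tfrac13T_{r-1}+\tfrac23T_r\right).\tag{7}$$
A profile of a pipe is *exact* if it satisfies (1) and (2), and *relaxed* if it satisfies (1) and (7). Hats always mark relaxed quantities.

**Lemma 1.** *Suppose (1) holds.*

*(i) There is a continuous increasing bijection $\Phi_r$ of $\mathbb R$ such that (2) is equivalent to $T_r=\Phi_r(T_{r-1})$, and (7) is equivalent to $T_r\ge\Phi_r(T_{r-1})$.*

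*(ii) The heat loss $e_{r-1}-e_r$ is an affine function of $(T_{r-1},T_r)$ that is nondecreasing in both arguments.*

An exact profile is thus determined by $(e,t)=(e_0,T_0)$, and we write
$$T_r=\tau_r(t),\qquad h_r=e-t-D_r(t),\qquad e_m=e-G(t).\tag{8}$$
Here $D_r$ is the accumulated friction and $G$ is the total heat loss. These functions are continuous, and $\tau_r$ is an increasing bijection. The difference $D_r-D_p$ is nonincreasing for $p\le r$, and $G$ is nondecreasing by Lemma 1(ii).

For an exact profile, the temperature bounds in (3) say that $t$ lies in an interval $I=[t^-,t^+]$. We assume it is nonempty, since otherwise the problem is infeasible. Every feasible scheme satisfies the linear inequalities
$$T_0\ge t^-,\qquad T_m\le\tau_m(t^+).\tag{9}$$
Our relaxation is
$$(\mathrm{CP}_\theta)\qquad \min\ C(w,q)\quad\text{s.t. (1), (3)–(7), (9)}.$$
Its feasible set is convex. Since $\hat T_m\ge\tau_m(\hat T_0)$, its solutions have $\hat T_0\in I$.

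The next lemma shows that a pipe preserves order in the coordinates $(h,e)$. This allows the comparison argument of Rantzer and Bernhardsson (2014) and Schmitt and Lygeros (2018) to be used inside a pipe.

**Lemma 2.** *If an exact and a relaxed profile satisfy $h_0\ge\hat h_0$ and $e_0\ge\hat e_0$, then $h_r\ge\hat h_r$ and $e_r\ge\hat e_r$ for all $r$.*

**Definition 1.** A link has *no valley* if
$$\overline h_0-D_r(t^+)\le\overline h_r\quad\text{for all }r.$$
It has *no summit* if
$$\underline h_m+D_m(t^+)-D_r(t^+)\ge\underline h_r\quad\text{for all }r.$$
It is *regular* if it has neither.

Consider an exact profile with $t\in I$. If there is no valley, $h_0\le\overline h_0$ implies all upper head bounds. If there is no summit, $h_m\ge\underline h_m$ implies all lower head bounds.

With uniform pressure limits, a pipe is regular whenever its pressure is always highest at the start and lowest at the end. We call a network *level* if all its points have the same head bounds. All links of a level network are regular.

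### 3.2. The Equivalence on Networks

**Theorem 1.** *Let $\theta=1$. For a regular link, the vectors $(h^{in},T^{in},h^{out},T^{out})$ allowed by (1)–(4) are exactly those allowed by (1), (3), (4), (7) and (9).*

*Consequently, on any network of regular links, $(\mathrm{NLP}_1)$ and $(\mathrm{CP}_1)$ have the same feasible station operating points $(h_v,T_v,w_v,q_v)_v$, and these points form a convex set.*

The proof compares two ways of throttling. Throttling at the outlet keeps the pipe colder than the relaxed profile, so it loses less heat. Throttling at the inlet can make it warmer, so that it loses more. Some division between the two ends loses exactly the same heat, and therefore delivers the same state.

**Example 1.** Take one insulated segment, with $a=\gamma=1$ and $b=0$, whose friction at inlet temperature $t$ is $1+\max\{0,-t\}/2$. Without throttling it maps
$$(h,T)=(3/2,-1)\mapsto(0,1/2),\qquad (3/2,1)\mapsto(1/2,2).$$
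Convexity requires that $(3/2,0)$ can be sent to $(1/4,5/4)$. From $(3/2,0)$ the friction is 1, so a head of $1/4$ must be throttled and the outlet temperature is $1+\theta/4$. The midpoint is attainable exactly when $\theta=1$.

**Remark 1.** The two problems in Theorem 1 remain equivalent under any objective and any further constraints on the station variables. This covers integer pumps and nonlinear efficiencies, although these may bring nonconvexity of their own.

### 3.3. The Equivalence in the Presence of Summits

With a summit, throttling at the inlet may leave too little head to cross it. The exact profile may then deliver more energy than the relaxed one, and regulators cannot remove energy. We therefore bound the energy that the downstream pipes can accept.

On a line, let link $j=1,\dots,n$ leave station $j$. Algorithm 1 adds an energy bound to the backward temperature tightening of Yang et al.

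**Algorithm 1 (Preprocessing a line).** For $j=n,n-1,\dots,1$, use the data of link $j$ as follows.

1. Set $(T^*,E^*)=(\bar t_{j+1},\,\bar e_{j+1}-\underline w_{j+1})$, or $(\infty,\infty)$ if $j=n$.
2. Define $A(t)=\max_r\{\underline h_r+t+D_r(t)\}$ and $B(t)=\min\{\overline h_0+t,\ E^*+G(t)\}$.
3. Let $S=\{t\in I:\tau_m(t)\le T^*,\ A(t)\le B(t)\}$. If $S$ is empty, report infeasibility and stop.
4. Set $\bar t_j=\max S$ and $\bar e_j=B(\bar t_j)$, and add to link $j$ the constraints
$$T_0\le\bar t_j,\qquad h_0+T_0\le\bar e_j.\tag{10}$$

**Theorem 2.** *Let $\theta=1$, and consider a line without valleys. If Algorithm 1 reports infeasibility, then $(\mathrm{NLP}_1)$ is infeasible. Otherwise:*

*(i) every feasible scheme of $(\mathrm{NLP}_1)$ satisfies (10);*

*(ii) every feasible solution of $(\mathrm{CP}_1)$ satisfying (10) yields a feasible scheme of $(\mathrm{NLP}_1)$ with $w\le\hat w$ and $q\le\hat q$.*

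*Hence $(\mathrm{CP}_1)$ with (10) has the same optimal value as $(\mathrm{NLP}_1)$.*

On networks, summits are harmless if the oil cools enough between stations. For a link $\ell$ let
$$E_\ell=\overline h_0-D_m(t^+)+\tau_m(t^+),$$
which bounds $e_m$ for every feasible exact profile. Put $E_v=\sum_\ell\omega_\ell E_\ell$, summing over the links entering $v$. The *cooling condition* requires, for every station $v$ other than a source and every link $k$ leaving it,
$$E_v-\min_\ell\underline h_{m,\ell}\le t_k^+,\qquad E_v+\overline w_v\le\overline h_{0,k}+t_k^+.\tag{11}$$
For instance, with common head bounds and a common $t^+$, it holds if every heat loss $G(t^+)$ is at least the width of the head range and at least the largest pump head.

**Theorem 3.** *Let $\theta=1$, and consider an acyclic network without valleys that satisfies (11). Every feasible solution of $(\mathrm{CP}_1)$ yields a feasible scheme of $(\mathrm{NLP}_1)$ with $w=\hat w$ and $q\le\hat q$.*

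## 4. Algorithms and a Complexity Analysis

### 4.1. The Tractable Cases

Theorems 1 and 3 preserve the pump heads. Under their hypotheses, the MINLP with the linear pump constraints and costs of Yang et al. is equivalent to a single convex MINLP.

On a line without valleys, $(\mathrm{CP}_1)$ gives lower bounds in a branch-and-bound tree, and Theorem 2 gives the exact value once the pump numbers are fixed. In none of these cases does friction require branching on a continuous variable.

For the complexity statements, all data are rational, each $f_r$ is an explicitly given piecewise linear function, and $C$ is linear with nonnegative coefficients. The relaxation is then a linear program.

**Theorem 4.** *An optimal scheme of $(\mathrm{NLP}_1)$ can be found, or infeasibility detected, in polynomial time for:*

*(i) networks with at most a fixed number of irregular links;*

*(ii) lines without valleys;*

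*(iii) acyclic networks without valleys that satisfy (11).*

### 4.2. The Hard Cases

The NP-hardness result of Yang et al. comes from integer pumps. The following instances have no integer variables.

**Theorem 5.** *Fix a rational $\theta\in[0,1]$.*

*(a) If $\theta<1$, then $(\mathrm{NLP}_\theta)$ is NP-hard on level lines.*

*(b) If $\theta<1$, then deciding feasibility is strongly NP-hard on level acyclic networks.*

*(c) $(\mathrm{NLP}_1)$ is NP-hard on networks without valleys, even on trees with a single mixing station.*

*(d) $(\mathrm{NLP}_1)$ is NP-hard on lines without summits.*

*(e) If convexity is dropped from Assumption 1, then $(\mathrm{NLP}_1)$ is NP-hard on level lines.*

Theorems 4 and 5 prove Table 1. In cases (a)–(d), no polynomial-time preprocessing can make the linear relaxation exact unless P = NP.

**Remark 2.** The proof of (a) also gives an explicit instance in which all upper bounds on station outlet temperatures are attainable, yet the relaxation has a gap. The equivalence theorem of Yang et al. therefore does not extend to variable friction heat with $\theta=0$.

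## 5. Concluding Remarks

Variable friction heat is compatible with convexity when regulators and pipes obey the same energy balance. Under Assumption 1, this gives an exact convex description for every network of regular links with given flows. Theorem 5 shows that the conditions on energy, terrain and friction cannot simply be removed.

The hard instances are artificial, and all but (b) show only weak NP-hardness. They do not indicate the size of the gap on real pipelines, and we have made no numerical study. Variable flows and transients lie outside our model. The complexity of purely diverging trees with summits, without condition (11), remains open.

## References

Bonvin G, Demassey S, Le Pape C, Maïzi N, Mazauric V, Samperio A (2017) A convex mathematical program for pump scheduling in a class of branched water networks. *Applied Energy* 185:1702–1711.

Fooladivanda D, Taylor JA (2015) Optimal pump scheduling and water flow in water distribution networks. *Proc. 54th IEEE Conf. Decision and Control*.

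Garey MR, Johnson DS (1979) *Computers and Intractability* (Freeman).

Misra S, Fisher MW, Backhaus S, Bent R, Chertkov M, Pan F (2015) Optimal compression in natural gas networks: A geometric programming approach. *IEEE Trans. Control of Network Systems* 2(1):47–56.

Pfetsch ME, Rehlich L, Steinke F, Ulbrich S (2026) Global optimization of flexible district heating networks. arXiv:2608.18046.

Rantzer A, Bernhardsson B (2014) Control of convex-monotone systems. *Proc. 53rd IEEE Conf. Decision and Control*.

Sahni S (1974) Computationally related problems. *SIAM J. Computing* 3(4):262–279.

Schmitt M, Lygeros J (2018) An exact convex relaxation of the freeway network control problem with controlled merging junctions. arXiv:1710.09216.

Singh MK, Kekatos V (2020) Optimal scheduling of water distribution systems. *IEEE Trans. Control of Network Systems* 7(2):711–723.

Telgarsky M (2016) Benefits of depth in neural networks. *Proc. 29th Conf. Learning Theory*.

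Yang M, Huang Y, Dai YH, Li B (2019) Solving heated oil pipeline problems via mixed integer nonlinear programming approach. arXiv:1907.10812.

Yuan Q, Gao Y, Luo Y, Chen Y, Wang B, Wei J, Yu B (2023) Study on the optimal operation scheme of a heated oil pipeline system under complex industrial conditions. *Energy*.

## Appendix. Proofs of Lemmas and Theorems

### Proof of Lemma 1

Let
$$\Psi(T,T')=T'-a_rT-b_r-\gamma_rf_r(T/3+2T'/3).$$
Under (1), constraint (2) says $\Psi(T_{r-1},T_r)=0$, and (7) says $\Psi(T_{r-1},T_r)\ge0$.

The function $\Psi$ is Lipschitz. It increases in $T'$ at rate at least 1. It decreases in $T$ at rate at least $a_r-\gamma_r\operatorname{Lip}(f_r)/3>0$. Its zero set is therefore the graph of a continuous increasing bijection $\Phi_r$, and $\Psi\ge0$ exactly on and above this graph. This proves (i).

Eliminating $F_r$ from (1) gives
$$e_{r-1}-e_r=\Big(1-\frac{a_r}{\gamma_r}\Big)T_{r-1}+\Big(\frac1{\gamma_r}-1\Big)T_r-\frac{b_r}{\gamma_r}.$$
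Both coefficients are nonnegative, which proves (ii). ∎

### Proof of Lemma 2

Suppose the two inequalities hold at point $r-1$.

First let $T_{r-1}\ge\hat T_{r-1}$. By Lemma 1(i), the exact friction $f_r(T/3+2\Phi_r(T)/3)$ is nonincreasing in the inlet temperature $T$, and $\hat F_r$ is at least its value at $\hat T_{r-1}$. Hence $F_r\le\hat F_r$. The claim at $r$ follows from
$$h_r=h_{r-1}-F_r,\qquad e_r=h_{r-1}+a_rT_{r-1}+b_r-(1-\gamma_r)F_r.$$

Now let $T_{r-1}<\hat T_{r-1}$. Then $T_r<\hat T_r$ by Lemma 1(i). By Lemma 1(ii), the exact profile loses no more heat in this segment, so $e_r\ge\hat e_r$. It follows that $h_r=e_r-T_r\ge\hat h_r$. ∎

### Proof of Theorem 1

Every exact solution is a relaxed solution. Conversely, take a relaxed solution of the link and set
$$t_1=\hat T_0,\qquad t_2=\tau_m^{-1}(\hat T_m).$$
Applying Lemma 1(i) forward from point 0 and backward from point $m$ gives
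$$\tau_r(t_1)\le\hat T_r\le\tau_r(t_2),\qquad r=0,\dots,m.$$
Together with (9), this shows $t^-\le t_1\le t_2\le t^+$. Summing the heat losses and using Lemma 1(ii), we get
$$G(t_1)\le\hat e_0-\hat e_m\le G(t_2).$$

Choose $t\in[t_1,t_2]$ with $G(t)=\hat e_0-\hat e_m$. The exact profile determined by $(\hat e_0,t)$ satisfies
$$e_0=\hat e_0,\qquad e_m=\hat e_m,\qquad T_0\ge\hat T_0,\qquad T_m\le\hat T_m.$$
Thus $h_0\le\hat h_0\le\overline h_0$ and $h_m\ge\hat h_m\ge\underline h_m$. Since $t\in I$ and the link is regular, all bounds (3) hold.

The settings
$$R^{in}=\hat R^{in}+T_0-\hat T_0,\qquad R^{out}=\hat R^{out}+\hat T_m-T_m$$
are nonnegative. As $\theta=1$, they satisfy (4) with the original inlet and outlet states.

This replacement can be made on each link separately, without changing any station variable. The set of station operating points is therefore a projection of the convex feasible set of $(\mathrm{CP}_1)$. ∎

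### Proof of Theorem 2

*Validity of the bounds.* Take a feasible scheme and use backward induction on $j$. From the end of one pipe to the start of the next, the temperature does not fall and the energy rises by $w+q$. By the induction hypothesis, link $j$ therefore has $T_m\le T^*$ and $e_m\le E^*$.

With (3) and (8), this gives $A(T_0)\le e_0\le B(T_0)$. Hence $T_0$ belongs to the compact set $S$. Since $B$ is nondecreasing, (10) follows. This proves (i) and the infeasibility statement.

*Construction.* We prove (ii) by building the scheme forward, with every $R^{out}=0$. Let $(h,T)$ be the state arriving at station $j$, and let $e=h+T$. Hats and bars refer to station $j$ and link $j$. We maintain two properties.

- **(P1)** $T\le\bar t$ and $e+\underline w\le\bar e$.
- **(P2)** Either $e+\underline w=\bar e$, or both $h+\hat w\ge\hat h_0$ and $e+\hat w+\hat q\ge\hat e_0$.

They hold at the source, because the relaxed solution starts from the same state and satisfies (10).

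*Step 1: the controls.* In the first case of (P2), take $(w,q)=(\underline w,0)$.

In the second case, put $q'=\min\{\hat q,\bar t-T\}\ge0$. Then $e+\hat w+q'\ge\hat e_0$. This is immediate if $q'=\hat q$. Otherwise it follows from $h+\hat w\ge\hat h_0$ and $T+q'=\bar t\ge\hat T_0$.

If $e+\hat w+q'\le\bar e$, take $(w,q)=(\hat w,q')$. If not, move from $(\hat w,q')$ toward $(\underline w,0)$ until $e+w+q=\bar e$, which is possible by (P1).

In every case (6) holds, $w\le\hat w$ and $q\le\hat q$. Moreover,
$$T^{in}\le\bar t,\qquad \hat e_0\le e^{in}\le\bar e,$$
and either $e^{in}=\bar e$ or $h^{in}\ge\hat h_0$.

*Step 2: the regulator.* Let $t_1=\max\{T^{in},\hat T_0\}\le\bar t$. Choose $t\in[t_1,\bar t]$ as follows.

- If $e^{in}=\bar e$, take $t=\bar t$. Then $e^{in}=B(t)$.
- If $e^{in}<\bar e$ and $e^{in}\le B(t_1)$, take $t=t_1$. Then $e^{in}-t=\min\{h^{in},e^{in}-\hat T_0\}\ge\hat h_0$.
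- Otherwise $B(t_1)<e^{in}<B(\bar t)$, and we take $t$ with $B(t)=e^{in}$.

Set $R^{in}=t-T^{in}\ge0$ and use the exact profile $(e^{in},t)$. We have $t\in I$, $t\le\bar t$ and $e^{in}\le B(t)$, and the link has no valley. So the temperature bounds and upper head bounds hold, together with $T_m\le T^*$ and $e_m\le E^*$. The last two inequalities are (P1) at the next station.

*Step 3: the lower head bounds.* The equality $e^{in}=B(t)$ implies $h_0=\overline h_0$ or $e_m=E^*$. Hence in all three cases of Step 2, either $h_0\ge\hat h_0$ or $e_m=E^*$.

If $h_0\ge\hat h_0$, Lemma 2 gives $h_r\ge\hat h_r\ge\underline h_r$ for all $r$, and $e_m\ge\hat e_m$. The second case of (P2) then holds at the next station.

If $e_m=E^*$, the first case of (P2) holds there. For the lower bounds we compare with the hottest admissible profile, as Yang et al. do. Mark the exact profile $(\bar e,\bar t)$ by a circle. It satisfies $h_r^\circ\ge\underline h_r$, because $A(\bar t)\le\bar e$. Also $e_m^\circ\le E^*=e_m$ and $T_m^\circ\ge T_m$, so $h_m\ge h_m^\circ$. Therefore
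$$h_r=h_m+(D_m-D_r)(t)\ge h_m^\circ+(D_m-D_r)(\bar t)=h_r^\circ\ge\underline h_r.$$

This completes the induction. Since $C$ is nondecreasing, (i) and (ii) give equality of the optimal values. ∎

### Proof of Theorem 3

We process the stations in topological order. On every link we construct a feasible exact profile with $h_m\ge\hat h_m$ and $e_m\ge\hat e_m$.

At a station $v$ with entering links, throttle these links to $h_v=\min_\ell h_{m,\ell}$. Then
$$h_v\ge\hat h_v,\qquad e_v=\sum_\ell\omega_\ell e_{m,\ell}\ge\hat e_v.$$
At a source, $h_v=\hat h_v$ and $e_v=\hat e_v$.

If links $k$ leave $v$, let
$$t^*=\min_kt_k^+,\qquad e^*=\min_k(\overline h_{0,k}+t_k^+).$$
The relaxed solution has $\hat T^{in}\le t^*$ and $\hat e^{in}\le e^*$. We also have $T_v\le t^*$ and $e_v+\hat w_v\le e^*$. At a source these follow from the two preceding inequalities, and elsewhere they follow from (11).

Take $w_v=\hat w_v$ and
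$$q_v=\min\{\hat q_v,\ t^*-T_v,\ e^*-e_v-\hat w_v\}\ge0.$$
Then $h^{in}\ge\hat h^{in}$, $T^{in}\le t^*$ and $e^{in}\le e^*$. Whichever term attains the minimum, we also get $e^{in}\ge\hat e^{in}$.

On each leaving link, throttle to
$$t=\max\{T^{in},\ \hat T_0,\ e^{in}-\overline h_0\}\in I.$$
This gives
$$h_0=\min\{h^{in},\ e^{in}-\hat T_0,\ \overline h_0\}\in[\hat h_0,\overline h_0].$$
The upper head bounds hold because there is no valley. Lemma 2 gives the lower head bounds and the required inequalities at point $m$. ∎

### Proof of Theorem 4

Each $\Phi_r$ is a piecewise linear increasing bijection with no more breakpoints than $f_r$. Each such breakpoint has one preimage under $\tau_{r-1}$. Hence all $\tau_r$, $D_r$ and $G$ of a link are affine on a common partition of $I$ into polynomially many intervals. The partition and the coefficients can be computed in polynomial time.

For (i), enumerate one interval for each irregular link. On that interval the exact constraints of the link are linear. Use the relaxation on the regular links, solve the resulting linear programs, and apply Theorem 1 to the best solution. For (ii) and (iii), solve one linear program and apply Theorem 2 or 3.

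Algorithm 1 and the three constructions use only arithmetic, comparisons and univariate piecewise linear equations. At each link or station, the new numbers are affine functions of earlier ones, with coefficients whose size is polynomial in the local data. The length of a common denominator therefore grows additively, and all numbers have polynomial size. ∎

### Proof of Theorem 5

We reduce from SUBSET SUM, 3SAT and PARTITION (Garey and Johnson 1979). Forcing variables to the ends of their intervals by concavity is a classical device (Sahni 1974). Part (d) also uses iterated folding maps, familiar from Telgarsky (2016).

Write $t_+=\max\{0,t\}$ and $t_-=\max\{0,-t\}$. We use two kinds of segment.

- An *insulated* segment has $a=\gamma=1$ and $b=0$. It preserves $e$ and maps $T$ to $T+F(T)$. Any nonnegative convex piecewise linear $F$ with slopes in $(-1,0]$ can be realized. Indeed, define $f$ by $f(T+2F(T)/3)=F(T)$. A slope $s$ of $F$ becomes $s/(1+2s/3)\in(-3,0]$, which is increasing in $s$, so Assumption 1 holds.
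- A *cooling* segment has $a=1/2$, $\gamma=3/4$ and constant friction. It maps $T$ to $T/2$ plus any prescribed constant.

Pumps and furnaces that are not mentioned are absent. Bounds that are not mentioned are taken wide enough to admit the schemes constructed, and to create no summit or valley.

**(a)** Take a SUBSET SUM instance, scaled so that its items satisfy $s_i\in(0,1]$ for $i=1,\dots,n$, with target $0<K\le\sum_is_i$. Put
$$\delta=(1-\theta)/8,\qquad \lambda=1-4\delta>\theta.$$
The source has $T=-1$ and $h=2n+K/2$. All heads must lie between 0 and the source head. Cell $i$ consists of the following parts, in order:

1. a furnace with price $1-\delta$ and capacity 2;
2. an insulated link with $F(T)=1+T_-/2$ and $T_0=t_i\in[-s_i,s_i]$;
3. a furnace with price 1 and capacity 2;
4. a cooling link with friction 1, inlet temperature fixed at 2, and end temperature $-1$.

Let $y_i=(t_i)_-/2$, and let $R$ be the total head throttled before the last pipe point. The last head bound says $\sum_iy_i+R\le K/2$. Throttling saves at most $\theta R$ in fuel cost, and $t_i=|t_i|-4y_i$. Hence
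$$\begin{aligned}C&\ge\sum_i\big[(1-\delta)(t_i+1)+1-t_i-y_i\big]-\theta R\\&=n(2-\delta)-\delta\sum_i|t_i|-\lambda\sum_iy_i-\theta R\\&\ge n(2-\delta)-\delta\sum_is_i-\lambda K/2.\end{aligned}$$
Equality forces $R=0$, $|t_i|=s_i$ for all $i$, and $\sum_{t_i<0}s_i=K$. Conversely, such signs give a feasible scheme without throttling that attains the bound.

For Remark 2, take $n=1$, $s_1=1$ and $K=1/2$. No exact scheme attains the bound, so by compactness the optimum exceeds it. The relaxation attains the bound with $t_1=0$ and friction $5/4$. The feasible scheme with $t_1=1$ attains both upper bounds on station outlet temperatures.

**(b)** Given a 3SAT formula, let all heads lie in $[0,3/2]$. For each literal $z$, create a source with state $(3/2,-1)$ and a furnace of capacity 2. Its leaving links receive a common temperature $t_z\in[-1,1]$.

A *test* is a mixing station fed with equal flows by insulated links from some of these sources. It is followed by a frictionless insulated link, on whose temperature $T_0$ we may place bounds.

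If the feeding links have $F\equiv3/2$, the head bounds forbid throttling. The tested temperature is then $3/2$ plus the average of the $t_z$. With such tests we impose
$$t_x+t_{\neg x}=0\ \text{ for each variable }x,\qquad t_{z_1}+t_{z_2}+t_{z_3}\ge-1\ \text{ for each clause}.$$

For each variable $x$, add one more test, fed from $x$ and $\neg x$ by links with $F(T)=1+T_-/2$. The actual friction $F$ on the link from $z$ is at most $F(t_z)$, since throttling cannot lower the inlet temperature. The head throttled between this source and the tested point is at most $3/2-F$. Using $t_x+t_{\neg x}=0$, the tested temperature is therefore at most
$$(1-\theta)\left(1+|t_x|/4\right)+3\theta/2.$$
This value is attained by throttling to head 0 at the two outlets.

Require the tested temperature to be at least $(5+\theta)/4$. Since $\theta<1$, this is possible exactly when $|t_x|=1$. The network is thus feasible exactly when the formula is satisfiable. All its numbers come from a fixed finite set.

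**(c)** Take a PARTITION instance with $s_i\in(0,1]$. Source $i$ has state $(0,-1)$, a pump with $w_i\in[0,2]$ and price 1, and a free furnace of capacity 2. Its link has $T_0=t_i\in[-s_i,s_i]$ and three segments:

1. an insulated segment with $F(T)=(1-T/2)_+$, ending at a summit with $h_1\ge0$;
2. an insulated segment with $F(T)=(T-1)_-/2$;
3. a frictionless cooling segment $T\mapsto T/2$.

Then $T_1=1+t_i/2$ and $T_2=T_1+(t_i)_-/4$, so
$$e_3=h_1+T_1-\frac{T_2}2=h_1+\frac12+\frac{5t_i-|t_i|}{16}.$$

The links mix with equal flows. A frictionless insulated link leaves the mixing station, with $h_0\le-1$ and $T_0\le E+1$, where $E=1/2-\sum_is_i/(16n)$. The mixed energy is therefore at most $E$, which implies
$$5\sum_it_i\le\sum_i(|t_i|-s_i)\le0.$$
The summits require $w_i\ge1-t_i/2$. So the cost is at least $n$, and equality forces $|t_i|=s_i$ and $\sum_it_i=0$.

Conversely, given such $t_i$, take $w_i=1-t_i/2$ and $q_i=t_i+1$. Throttle only at the outlets of the feeding links, to head $-1$. This scheme is feasible and costs $n$.

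**(d)** We first build a cell and then chain copies of it.

*Step 1: negative friction may be used on a line.* Add a constant $k$ to the friction of an insulated segment. Translate all downstream heads by $-k$ and all downstream temperatures by $k$, including the bounds, ground temperatures and arguments of the friction laws. This gives an equivalent instance with the same controls.

For large $k$, the friction is positive on the bounded temperature range of the segment, and it can be truncated at zero elsewhere. Doing this from upstream to downstream removes all negative friction, using numbers of polynomial size.

*Step 2: a cell.* Fix $d\le d'$, a number $L$ and a large number $N$. The cell receives the state $(h,T)=(0,x)$ and has three links.

1. The first link is insulated and maps $T$ to $T/2$. It is followed by a furnace with $0\le q\le d'-d$. Put $y=x+q+d$.
2. The second link is insulated and maps $T$ to $4T/5-N$. Its end head must be at least $(L-d)/5+N$.
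3. The third link has a frictionless cooling segment $T\mapsto(T+d)/2$, followed by an insulated segment $T\mapsto\max\{T,T/3\}$. Its end head is fixed at 0.

Lower head bounds are prescribed only at the ends of links, so there is no summit.

At the end of the second pipe, the energy is $x+q=y-d$. The temperature there is at least $\frac45(x/2+q)-N$, with equality if nothing has been throttled in the cell. The head is thus at most $(y+2x-d)/5+N$.

Let $u$ be the temperature after the cooling segment. That segment loses energy $u-d$, so the fixed end head gives $y-u=\max\{u,u/3\}$. It follows that the cell delivers a state $(0,x')$ with
$$d\le y-x\le d',\qquad y+2x\ge L,\qquad x'=\max\{y/2,\,y/4\}.\tag{12}$$

Conversely, every solution of (12) with $x$ in a given bounded range is realized by throttling only at the inlet of the third link. The required amount is $2u-d-\frac45(x/2+q)+N$, which is nonnegative for large $N$.

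*Step 3: a chain.* Join cells in series, starting from $x_0=0$. Let cell $i$ have variables $(x_{i-1},y_i,x_i)$, and set $X_i=2^ix_i$ and $Y_i=2^{i-1}y_i$. Then
$$X_i=\max\{Y_i,Y_i/2\}.$$
By (12), we can prescribe any bounded interval for $Y_i-X_{i-1}$ and any lower bound for $Y_i+2X_{i-1}$. Furnace prices $2^{i-1}p_i$ give the cost $\sum_ip_i(Y_i-X_{i-1})$, up to a known constant. We shall use the identities
$$|X_i|=\max\{Y_i,-Y_i/2\},\qquad 2Y_i=3X_i-|X_i|,$$
$$|Y_i|=\max\{X_i,-2X_i\},\qquad 4X_i=3Y_i+|Y_i|.$$

*Step 4: the reduction.* Take positive integers $s_1,\dots,s_n$ for PARTITION, and let $M=1+\sum_js_j$. We use $2n+1$ cells, with
$$k_j=2^jM,\qquad k_{2n+2-j}=2^jM+s_j,\qquad j=1,\dots,n.$$

For $i\le n$, take $p_i=2$ and impose $Y_i-X_{i-1}\le k_i$ and $Y_i+2X_{i-1}\ge-2k_i$. These two constraints say
$$\sigma_i:=X_{i-1}+k_i-|X_i|\ge0,$$
and the cell costs $3(X_i-X_{i-1})+\sigma_i-k_i$.

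Cell $n+1$ imposes $Y_{n+1}=X_n$ and costs nothing.

For $i\ge n+2$, take $p_i=4$ and impose $Y_i-X_{i-1}\ge-k_i$ and $Y_i+2X_{i-1}\ge-k_i$. These two constraints say
$$\sigma_i:=Y_i+k_i-|Y_{i-1}|\ge0,$$
and the cell costs $3(Y_i-Y_{i-1})+\sigma_i-k_i$.

Finally, impose $Y_{2n+1}\ge0$ through the last temperature bound. The total cost telescopes to
$$3Y_{2n+1}+\sum_{i\ne n+1}\sigma_i-\sum_{i\ne n+1}k_i.$$
It is at least $-\sum_{i\ne n+1}k_i$, with equality exactly when $Y_{2n+1}=0$ and every $\sigma_i=0$.

Suppose equality holds. Then $X_i=\pm(X_{i-1}+k_i)$ for $i\le n$, and $Y_{i-1}=\pm(Y_i+k_i)$ for $i\ge n+2$. So there are signs $\epsilon_j$ and $\epsilon'_j$ with
$$\sum_j\epsilon_j2^jM=X_n=Y_{n+1}=\sum_j\epsilon'_j(2^jM+s_j).$$
The sum $\sum_j\epsilon'_js_j$ is thus a multiple of $M$ with absolute value less than $M$. It is zero, which gives a partition.

Conversely, suppose $\sum_j\epsilon_js_j=0$, and put $\epsilon_{n+1}=1$. For $i=0,\dots,n$ define
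$$X_i=\epsilon_{i+1}\sum_{j\le i}\epsilon_j2^jM,\qquad Y_{2n+1-i}=\epsilon_{i+1}\sum_{j\le i}\epsilon_j(2^jM+s_j).$$
The remaining variables are determined by $X_i=\max\{Y_i,Y_i/2\}$. In each nonempty sum, the last term exceeds all earlier terms together in absolute value. Hence every $\sigma_i=0$. Also $Y_{2n+1}=0$ and $X_n=Y_{n+1}$, so the bound is attained.

These values have polynomial size, uniformly in the signs. The same is therefore true of suitable choices of $N$ and of the unspecified bounds.

**(e)** Use the line from (a) with $\theta=1$ and source head $2n-K/2$. Give the two furnaces of each cell the prices 1 and 0, and give the insulated links the friction $F(T)=(1-T_+/2)_+$. The resulting $f$ satisfies Assumption 1 except for convexity.

The last head bound now says $\sum_i(t_i)_+\ge K+2R$. Since $t_i=2(t_i)_+-|t_i|$,
$$C\ge\sum_i(t_i+1)-R\ge n+2K-\sum_is_i+3R.$$
Cost $n+2K-\sum_is_i$ forces $R=0$, $|t_i|=s_i$ for all $i$, and $\sum_{t_i>0}s_i=K$. Conversely, such signs give a feasible scheme of this cost without throttling. ∎
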